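\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}
\title{Data Secrecy in Minimum Storage Regenerating Codes under Functional Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear minimum storage regenerating (MSR) code with exact repair can hide only an exponentially small fraction of its data, as a function of the number $\ell$ of nodes whose repair is eavesdropped. It is shown that with functional repair the decay is only polynomial. The results concern $(n,k,d)$ MSR codes, linear or not, with $d>k>\ell$. Against an eavesdropper who sees any $\ell$ nodes and their downloads, the secrecy capacity is determined to within the content of $d-k$ nodes, and also to within a universal constant factor. This gives the exact limit of the secure fraction as $k\to\infty$ with $d-k$ and $\ell$ fixed. For large $\ell$ the limit behaves as $(d-k)/(4\ell)$. For $\ell=k-1$ the capacity is found exactly. When $d=k+1$ it is a fraction $1/(\binom k2+1)$ of one node, compared with $1/2^{k-1}$ for linear exact repair. The exact result for all $n$, and the constant-factor result for $d=n-1$, also hold against an eavesdropper who watches $\ell$ storage positions forever.
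\end{abstract}

\section{Introduction}\label{sec:intro}
We ask how much of the data in a distributed storage system (DSS) can be kept secret when the system uses the least possible storage and, for that storage, the least possible repair bandwidth. In such a system any $k$ out of $n$ nodes, each of size $\alpha$, determine a file of size $k\alpha$. A failed node is replaced by a new one that downloads $\alpha/r$ symbols from each of $d$ helpers, where $r=d-k+1$. Codes with these properties are called minimum storage regenerating (MSR) codes \cite{DGWWR}.

A new node downloads more than it keeps, so an eavesdropper who controls it also learns something about every helper. Goparaju, El Rouayheb, Calderbank and Poor \cite{GECP} showed that these leaks accumulate quickly. If the code is linear and repair is \emph{exact}, meaning that the lost data is reproduced, then a secret protected from $\ell$ compromised nodes has size at most
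\begin{equation}\label{eq:exact}
(k-\ell)\left(1-\frac1r\right)^{\ell}\alpha .
\end{equation}
They asked what the secrecy capacity becomes when linearity and exactness are dropped.

Without exactness, repair is called \emph{functional}: a new node may store anything that preserves the properties of the system. This freedom might be expected to harm secrecy, since a changing code keeps showing new equations to the eavesdropper. We find that it helps. Consider a code with two parity nodes, $k=20$, $d=21$ and $\ell=19$. Bound \eqref{eq:exact} allows a secret of size $\alpha/524288$. With functional repair the optimum is exactly $\alpha/191$, even if the eavesdropper sees every repair that ever takes place at her $19$ positions.

\paragraph*{Contribution} We treat MSR codes with functional repair and $d>k>\ell$. When the eavesdropper chooses any $\ell$ nodes in the life of the system, we determine the secrecy capacity up to an additive $(d-k)\alpha$. This answers the question of \cite{GECP} exactly in the limit $k\to\infty$ with $r$ and $\ell$ fixed. There the secure fraction is the value of a linear program in two variables, and it decays as $(r-1)/(4\ell)$. We also determine the capacity up to a universal factor for all these parameters, and exactly for $\ell\le2$ and $\ell=k-1$. For an eavesdropper who stays at $\ell$ positions forever, the exact results are unchanged, and the constant-factor result holds when $d=n-1$. Our upper bounds allow nonlinear codes. Our codes are linear and survive unboundedly many repairs over a fixed finite field, but they are not explicit.

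\paragraph*{Related work} Pawar et al.\ \cite{PRR} introduced secrecy under repair. Their bound covers functional repair and equals $(k-\ell)\alpha$ at the MSR point. They also showed that random network coding can leave no secrecy at all. Secure exact-repair MSR codes were given by Shah et al.\ \cite{SRK} and Rawat et al.\ \cite{RKSV}. Codes that attain \eqref{eq:exact} and repair every node are due to Rawat \cite{Rawat} for $d=n-1$, and to Rameshwar and Kashyap \cite{RK} for all $d$. Huang et al.\ \cite{HPX} refined the exact-repair bounds, and cited leakage as a reason to prefer exact repair. Tandon et al.\ \cite{TACB} studied secure exact repair without the MSR requirement.

Several of our tools have precedents. Lemma~\ref{lem:budget} is a cut argument in the manner of \cite{DGWWR}, and Luby \cite{Luby} used a similar cut with random failures to bound repair traffic. Adding functions of one code to the symbols of another is the piggybacking idea of Rashmi et al.\ \cite{RSR}. Wu combined exact and functional repair in one code \cite{Wu1}, and showed that a fixed field supports unboundedly many functional repairs \cite{Wu2}. Matroid methods for networks with both fixed and free coefficients appear in \cite{HKM}.

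\paragraph*{Organization} Section~\ref{sec:model} defines the problem and Section~\ref{sec:results} lists the results. Section~\ref{sec:intuition} explains them informally, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} records what remains open.

\section{Problem Setting}\label{sec:model}
\subsection{System Model}
Throughout, $1\le\ell<k<d<n$, $r=d-k+1\ge2$ and $\beta=\alpha/r$. We write $x^+=\max\{x,0\}$.

The system has $n$ \emph{positions}, each occupied by one active \emph{node}. In a repair, one node fails and a new node $v$ takes its position. Each of $d$ other active nodes $u$ sends a message $S_u^v$ that is a function of its content $W_u$. The content $W_v$ is a function of the download $S^v=(S_u^v)_u$. For an initial node, $W_v$ is a function of the file $F$, and we put $S^v=W_v$. A \emph{history} is a sequence of failed positions and helper sets. It is arbitrary and does not depend on $F$. All the functions may be nonlinear and may depend on the history so far.

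An \emph{MSR scheme} satisfies $H(F)=k\alpha$, $H(W_v)\le\alpha$ and $H(S_u^v)\le\beta$, and after every finite history any $k$ active nodes determine $F$. In particular $H(W_v)=\alpha$.

\subsection{Eavesdropper Model}
The eavesdropper Eve knows the scheme and the history. A \emph{standard} Eve, as in \cite{PRR}, observes $S^v$ for any $\ell$ nodes $v$, which need not be active at the same time. A \emph{persistent} Eve, as in \cite{RK}, chooses $\ell$ positions and observes $S^v$ for every node that ever occupies one of them. Under exact repair with $d=n-1$ and fixed repair maps, the two models coincide. In the notation of \cite{GECP} we take $\ell_1=0$ and $\ell_2=\ell$.

\subsection{Secrecy Capacity}
A \emph{secret} is a function $U$ of $F$ that is independent of every possible view of Eve, for every history. The rest of $F$ serves as key material. Let $C_s$ be the supremum of $H(U)/\alpha$ over all MSR schemes and all $\alpha$, for a standard Eve. Let $C_p$ be the same supremum for a persistent Eve. Both are measured in nodes, and $C_p\le C_s$. As in \cite{GECP}, the requirement $H(F)=k\alpha$ is part of the problem. Our upper bounds do not address codes that store less.

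\section{Main Results}\label{sec:results}
Our upper bounds rest on a limit to the information that nodes can withhold. Call a repair \emph{confined} if the failed node and its helpers occupy positions $1,\dots,d+1$.

\begin{lemma}\label{lem:budget}
In an MSR scheme, consider a run of consecutive confined repairs in which at most $k$ distinct positions fail. Call the nodes in positions $1,\dots,d+1$ at the start of the run \emph{old}. For an old node $u$, let $\eta_u$ be the entropy of $W_u$ given the messages that $u$ sends during the run. If $\mathcal J$ is the set of old nodes that fail and $\mathcal R$ is any set of $r$ old nodes that survive, then
\[
\sum_{u\in\mathcal J\cup\mathcal R}\eta_u\le r\alpha .
\]
\end{lemma}

To state the capacity, define
\begin{align*}
\Delta(b,\gamma)&=\sum_{i\ge r}(b-i\gamma)^+,\\
\Gamma(b,\gamma)&=\sum_{i=1}^{r-1}\min\{\alpha-b,\ i(\beta-\gamma)\}.
\end{align*}
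Let $\cP$ be the compact convex set of pairs $(b,\gamma)$ with
\begin{equation}\label{eq:P}
0\le r\gamma\le b\le\alpha,\qquad \Delta(b,\gamma)\le\Gamma(b,\gamma),
\end{equation}
and let
\[
\sigma(r,\ell)=\max_{(b,\gamma)\in\cP}\frac{b-\ell\gamma}{\alpha}.
\]
This number depends only on $r$ and $\ell$.

\begin{theorem}\label{thm:main}
For all $1\le\ell<k<d<n$,
\[
k\,\sigma(r,\ell)-(d-k)\ \le\ C_s\ \le\ d\,\sigma(r,\ell).
\]
In particular, $|C_s-k\sigma(r,\ell)|\le d-k$.
\end{theorem}

\begin{corollary}\label{cor:limit}
For fixed $r$ and $\ell$, the secure fraction $C_s/k$ tends to $\sigma(r,\ell)$ as $k\to\infty$. For $\ell\ge3$ this limit is strictly larger than $(1-1/r)^\ell$. For $\ell\ge r$,
\begin{equation}\label{eq:sigma}
\frac{r-1}{4\ell-2}\le\sigma(r,\ell)\le\frac{r-1}{4(\ell-r)+2}.
\end{equation}
Also, $\sigma(2,\ell)=\max_{L}\,(L-\ell)/(L^2-3L+4)$, where $L$ ranges over the integers $L\ge2$.
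\end{corollary}

The additive error in Theorem~\ref{thm:main} matters when $\ell$ or $r$ is comparable to $k$. The next theorem covers that range too.

\begin{theorem}\label{thm:order}
Let
\[
\Psi=\frac{r\,(k-\ell)(d-\ell)}{(\ell+r)\,d}.
\]
For all $1\le\ell<k<d<n$ we have $\Psi/32\le C_s\le3\Psi$ and
\begin{equation}\label{eq:poly}
C_p\ge\frac{(r-1)(k-\ell)(d-\ell)}{2d^2}.
\end{equation}
If $d=n-1$, then also $\Psi/32\le C_p\le 3\Psi$.
\end{theorem}

At the two ends of the range of $\ell$ the bounds meet.

\begin{theorem}\label{thm:exact}
Let $1\le\ell<k<d<n$. If $\ell\le2$, then $C_s=C_p=(k-\ell)(1-1/r)^\ell$. If $\ell=k-1$, then $C_s=C_p=r\gamma^*/\alpha$, where $\gamma^*$ is the unique solution of
\begin{equation}\label{eq:gstar}
\binom k2\gamma=\Gamma(d\gamma,\gamma).
\end{equation}
For $d=k+1$ the latter capacity is $1/(\binom k2+1)$.
\end{theorem}

\section{Some Intuition}\label{sec:intuition}
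Let $h_j$ be the amount of a typical node that is still unsent after it has helped in $j$ repairs. Lemma~\ref{lem:budget} suggests that
\begin{equation}\label{eq:budget}
h_0+\dots+h_{m-1}+r\,h_m\le r\alpha .
\end{equation}
The geometric sequence $h_j=(1-1/r)^j\alpha$ behind \eqref{eq:exact} meets all these inequalities with equality. It is not the only choice. A code may reveal \emph{more} in the first few repairs and spend the savings on a long, slowly decreasing tail. Among convex sequences, the cheapest way to reach a given $h_\ell$ is the upper envelope of zero and two lines, $\alpha-j\beta$ and $b-j\gamma$. For this envelope, \eqref{eq:budget} leads to $\Delta\le\Gamma$.

The two lines correspond to two layers in every node. A \emph{payload} layer of size $b$ holds the secret and is read slowly, $\gamma$ symbols per repair. A \emph{carrier} layer uses the remaining storage and bandwidth, and we concede all of it to Eve. The payload can be repaired with so little bandwidth only if it is redundant, which an MSR code cannot afford. We therefore add carrier symbols to it, so that its redundancy stores carrier data. Roughly, $\Delta$ is the redundancy the payload needs and $\Gamma$ is the extra data the carrier can keep alive.

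For example, take $(n,k,d)=(6,4,5)$, $\ell=3$, $\alpha=14$ and $\beta=7$. The payload is a minimum bandwidth regenerating (MBR) code with $b=5$ and $\gamma=1$. It holds $5+4+3+2=14$ symbols, and any two nodes have one symbol in common. The carrier stores $9$ symbols per node and sends $6$. Under functional repair it can maintain $9+9+9+9+6=42$ symbols, of which four nodes hold only $36$. Each node now adds random combinations of the carrier symbols it has received to its payload symbols. The two copies of a common symbol then differ by a carrier symbol, and the six pairs among four nodes supply the six missing equations. So four nodes recover all $56$ symbols. Eve learns at most the carrier and $5+4+3$ payload symbols. Two symbols stay secret, which is $\alpha/7$, whereas \eqref{eq:exact} gives $\alpha/8$.

\section{Proofs}\label{sec:proofs}
\subsection{Preliminaries}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:budget}]
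Let $J=|\mathcal J|$. There are $k-J$ old nodes outside $\mathcal J\cup\mathcal R$. Their contents, together with the messages sent by $\mathcal J\cup\mathcal R$, determine every node created in the run. They therefore determine $k$ nodes active at its end, and hence $F$. The messages of an old node $u$ have entropy $\alpha-\eta_u$. Thus
\[
k\alpha\le(k-J)\alpha+(J+r)\alpha-\sum_{u\in\mathcal J\cup\mathcal R}\eta_u ,
\]
which is the claim.
\end{IEEEproof}

\begin{lemma}\label{lem:lines}
Let $0\le\gamma\le\beta'$ and $b\le\alpha$. If $h_j\ge\max\{\alpha-j\beta',\,b-j\gamma\}$ for $0\le j\le m$, then
\begin{multline*}
\sum_{j<m}h_j+rh_m-r\alpha\\
\ge\sum_{i=r}^{r+m-1}(b-i\gamma)-\sum_{i=1}^{r-1}\min\{\alpha-b,\,i(\beta'-\gamma)\}.
\end{multline*}
\end{lemma}
\begin{IEEEproof}
The maximum equals $(b-j\gamma)+f_j$, where $f_j=(\alpha-b-j(\beta'-\gamma))^+$. The first part contributes exactly $rb+\sum_{i=r}^{r+m-1}(b-i\gamma)$ to the weighted sum. Since $f_j$ is nonnegative and nonincreasing, the second part contributes at least
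\[
\sum_{j<r}f_j=r(\alpha-b)-\sum_{i=1}^{r-1}\min\{\alpha-b,\,i(\beta'-\gamma)\}.
\]
Adding the two parts proves the lemma.
\end{IEEEproof}

We shall also need some points of $\cP$. For every integer $L\ge r$,
\begin{equation}\label{eq:points}
b=\frac{(r-1)\alpha}{L-1},\quad \gamma=\frac bL\quad\Longrightarrow\quad(b,\gamma)\in\cP .
\end{equation}
Indeed, $\Delta=\gamma(L-r)(L-r+1)/2\le b(L-r)/2$. Since $\beta-\gamma\ge(\alpha-b)/r$, we also have $\Gamma\ge(r-1)(\alpha-b)/2=b(L-r)/2$.

\subsection{Upper Bounds}
We repeatedly use $H(U)=H(U\mid V)\le H(F\mid V)$ for any view $V$ of a standard Eve.

\begin{IEEEproof}[Upper bound in Theorem~\ref{thm:main}]
Let all repairs be confined, with failed positions independent and uniform on $\{1,\dots,d+1\}$. Entropies are computed for a fixed history, and expectations are over histories. Let $Z_{t,j}$ be the entropy of $F$ given the downloads of repairs $t+1,\dots,t+j$. We claim that for all $t$ and $m$,
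\begin{equation}\label{eq:Z}
\sum_{j<m}\mathbb{E} Z_{t,j}+r\,\mathbb{E} Z_{t,m}\le kr\alpha .
\end{equation}

Start a run after repair $t$. Suppose that $J\le k$ old nodes have failed in its first $j$ repairs, and let $\Lambda_j$ be the sum of $\eta_u$ over the $d+1-J$ old survivors at that moment. The downloads and any $k-J$ of these survivors determine $F$. Averaging over the choice of survivors gives
\[
Z_{t,j}\le\frac{k-J}{d+1-J}\,\Lambda_j\le\frac{k}{d+1}\,\Lambda_j .
\]
The next failure hits each survivor with probability $1/(d+1)$. Given the past, it therefore adds at least $Z_{t,j}/k$ to $\sum_{u\in\mathcal J}\eta_u$ in expectation. Likewise, the $r$ largest values of $\eta_u$ among the survivors sum to at least $rZ_{t,j}/k$. Stop the run after $m$ repairs, or earlier if $J$ reaches $k$. In the latter case the current and all later $Z_{t,j}$ vanish. Taking expectations in Lemma~\ref{lem:budget} proves \eqref{eq:Z}.

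By a diagonal argument, there is a sequence $T\to\infty$ along which all the limits
\[
\phi_j=\lim\frac1{kT}\sum_{t<T}\mathbb{E} Z_{t,j}
\]
exist. The sequence $\phi_j$ is nonincreasing and satisfies \eqref{eq:budget} for every $m$. Downloads are functions of $F$, so submodularity of entropy gives
\[
Z_{t,j+1}+Z_{t+1,j-1}\ge Z_{t,j}+Z_{t+1,j}\qquad(j\ge1).
\]
Hence $\phi_j$ is convex. Moreover $\phi_0=\alpha$, $\phi_1\ge\alpha-\beta'$ with $\beta'=d\beta/k$, and $H(U)\le k\phi_\ell$.

Put $\gamma'=\phi_\ell-\phi_{\ell+1}$ and $b'=\phi_\ell+\ell\gamma'$. Convexity gives $0\le\gamma'\le\beta'$, $b'\le\alpha$ and $\phi_j\ge\max\{\alpha-j\beta',\,b'-j\gamma'\}$. Applying Lemma~\ref{lem:lines} for all $m$ yields
\[
\Delta(b',\gamma')\le\sum_{i=1}^{r-1}\min\{\alpha-b',\,i(\beta'-\gamma')\}.
\]
Multiplying by $k/d\le 1$ shows that $(b,\gamma)=\frac kd(b',\gamma')$ satisfies $\Delta\le\Gamma$. If $b'\ge r\gamma'$, then $(b,\gamma)\in\cP$ and $k\phi_\ell=d(b-\ell\gamma)\le d\sigma\alpha$. If $b'<r\gamma'$, then $0\le\phi_\ell<b'(1-\ell/r)$. So $\ell<r$ and $\phi_\ell\le\alpha(1-\ell/r)\le\sigma\alpha$, because $(\alpha,\beta)\in\cP$.
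\end{IEEEproof}

\begin{IEEEproof}[Upper bounds in Theorems~\ref{thm:order} and \ref{thm:exact}]
Let $p_1,\dots,p_{d+1}$ be a uniformly random ordering of the first $d+1$ positions. From the initial state, perform confined repairs of $p_1,\dots,p_k$ in this order. For $j\le k$ and $i>j$, let $h_j$ be the expectation of $\eta_u$ after $j$ repairs, where $u$ is the initial node at $p_i$. By symmetry this does not depend on $i$. The sequence is nonincreasing, $h_0=\alpha$, and $h_j\ge\alpha-j\beta$. By Lemma~\ref{lem:budget}, it satisfies \eqref{eq:budget} for $m\le k$.

Put $s=k-\ell$. Suppose Eve observes the first $\ell$ repairs. Her view and the initial nodes at $p_{\ell+1},\dots,p_k$ determine $F$, so
\begin{equation}\label{eq:first}
H(U)\le s\,h_\ell .
\end{equation}
Taking $m=1,2$ in \eqref{eq:budget} and using $h_1\ge\alpha-\beta$ gives $h_m\le(1-1/r)^m\alpha$. This is the upper bound for $\ell\le2$.

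Next fix $0\le j\le\ell$. Let Eve observe the first $j$ repairs and the $\ell-j$ initial nodes at $p_{j+s+1},\dots,p_k$. Her view and the downloads of repairs $j+1,\dots,j+s$ determine $F$. Reveal these downloads in order. At repair $t$, the helpers at $p_1,\dots,p_{t-1}$ and at $p_{j+s+1},\dots,p_k$ are already known. There are $j+s-t+r\le d-\ell$ other helpers. Each is an initial node whose earlier messages are known, so its new message adds at most $h_{t-1}-h_t$ in expectation. Therefore
\begin{equation}\label{eq:second}
H(U)\le(d-\ell)(h_j-h_{j+s}).
\end{equation}

Let $\gamma=H(U)/(s(d-\ell))$. Apply \eqref{eq:second} $\lfloor(\ell-j)/s\rfloor$ times, and then use monotonicity and \eqref{eq:first}. For $j\le\ell$ this gives
\begin{align}
h_j&\ge\gamma\bigl(d-\ell+s\lfloor(\ell-j)/s\rfloor\bigr)\nonumber\\
&\ge\gamma\max\{d-\ell,\ \ell+r-j\}.\label{eq:hj}
\end{align}
The maximum is at least one third of its first entry plus two thirds of its second. Hence \eqref{eq:budget} with $m=\ell$ gives
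\[
r\alpha\ge\frac\gamma3\left[(\ell+r)(d-\ell)+(\ell+r)^2\right]\ge\frac\gamma3(\ell+r)d,
\]
that is, $H(U)\le3\Psi\alpha$.

If $\ell=k-1$, then $H(U)=r\gamma$ and \eqref{eq:hj} gives $h_j\ge d\gamma-j\gamma$. In particular $d\gamma\le\alpha$, and so $\gamma\le\beta$. Lemma~\ref{lem:lines} with $b=d\gamma$, $\beta'=\beta$ and $m=k-1$ gives $\binom k2\gamma\le\Gamma(d\gamma,\gamma)$. The left side increases with $\gamma$ and the right side decreases. Thus \eqref{eq:gstar} has a unique solution, and $\gamma\le\gamma^*$.
\end{IEEEproof}

\subsection{Placing a Payload inside an MSR Scheme}
In this subsection $\alpha,\beta,b,\gamma$ are integers with $0\le r\gamma\le b\le\alpha$. Put $a=\alpha-b$ and $\beta_0=\beta-\gamma$, so that
\begin{equation}\label{eq:slack}
r\beta_0-a=b-r\gamma\ge0 .
\end{equation}
A linear map is \emph{generic} if its entries are fresh indeterminates. Unless values have been assigned, ranks are taken over the field of rational functions in the indeterminates. Nodes are ordered by age, with the initial nodes in any order.

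A \emph{payload} is a linear scheme for a file $F_2$ of $P$ symbols, of the following form. An initial node stores $b$ symbols $Y_v=G_vF_2$. In a repair, helper $u$ sends $\gamma$ symbols $T_{uv}Y_u$, and the new node stores $Y_v=\sum_uN_{uv}T_{uv}Y_u$. Each matrix $T_{uv}$ or $N_{uv}$ is either generic or constant over a fixed finite field $\FF_0$, according to a rule that depends only on the positions involved in the repair. The entries of $G_v$ are polynomials over $\FF_0$ in further indeterminates. We require any $k$ active nodes to have rank $P$. The \emph{redundancy} is $D=kb-P$. The \emph{leakage} $\lambda$ is the largest rank of a view of Eve, over all histories and all values of the indeterminates.

The \emph{lift} of a payload stores $F=(F_1,F_2)$, where $F_1$ has $ka+D$ symbols. Thus $F$ has $k\alpha$ symbols. Besides $Y_v$, node $v$ stores $a$ carrier symbols $X_v$. Helper $u$ sends $\beta_0$ symbols $X_{uv}$ and $\gamma$ symbols $T_{uv}Y_u+\pi_{uv}$, where $X_{uv}$ and $\pi_{uv}$ are generic functions of $X_u$. The new node stores $X_v$ and
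\[
Y_v=\sum_uN_{uv}\left(T_{uv}Y_u+\pi_{uv}\right)+\pi_v ,
\]
where $X_v$ and $\pi_v$ are generic functions of $(X_{uv})_u$. For an initial node, $X_v$ and $\pi_v$ are generic functions of $F_1$, and $Y_v=G_vF_2+\pi_v$. We call $\pi_v$ and $\pi_{uv}$ \emph{pads}. The lift has node size $\alpha$ and message size $\beta$.

Fix a finite history and a set $\cK$ of $k$ nodes active at its end. A \emph{cut} is a pair $\cB\subseteq\cA$ of sets of past or present nodes such that $\cK\subseteq\cA$ and $\cB$ contains no initial node. Treat $\pi_v$ for $v\notin\cB$ and $\pi_{uv}$ for $u\notin\cA$ as free inputs, and set all other pads to zero. Define $\delta(\cA,\cB)$ by letting $kb-\delta(\cA,\cB)$ be the rank of $(Y_v)_{v\in\cK}$ as a function of $F_2$ and the free pads. Clearly $\delta(\cA,\cB)\le D$.

\begin{lemma}\label{lem:lift}
Suppose that a payload has $D\le\Gamma(b,\gamma)$ and satisfies one of the following conditions.
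\begin{enumerate}
\item[(i)] For every history, $\cK$ and cut,
\[
\delta(\cA,\cB)\le\sum_{i=r}^{r+|\cB|-1}(b-i\gamma)^+ .
\]
\item[(ii)] We have $b=r\gamma\le\alpha/2$, and in every repair the blocks $N_{uv}$ of any $r$ helpers form a nonsingular matrix.
\end{enumerate}
Then there is a linear MSR scheme over a finite field with a secret of at least $P-\lambda$ symbols. This holds for either kind of Eve, with the corresponding $\lambda$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: a cut inequality.} For a cut, write $e=|\cA|-k$, $m=|\cB|$ and $\delta=\delta(\cA,\cB)$. Let $d_v$ be the number of helpers of $v$ outside $\cA$. We show that
\begin{equation}\label{eq:cut}
ea+\sum_{v\in\cB}(d_v\beta_0-a)\ge\delta .
\end{equation}

Suppose first that $e\ge r-1$, that is, $|\cA|\ge d$. Adding $ka$ to the left side gives $a|\cA\setminus\cB|+\sum_{v\in\cB}d_v\beta_0$. The $i$th oldest node of $\cA$ contributes at least $\min\{a,(d-i+1)\beta_0\}$ to this sum. By \eqref{eq:slack}, the $d$ oldest contribute at least $ka+\Gamma$. Since $\Gamma\ge D\ge\delta$, inequality \eqref{eq:cut} holds.

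Now let $0\le e\le r-1$. For $0\le z<m$, at most $|\cA|-1-z$ nodes of $\cA$ are older than the $(z+1)$st youngest node $v$ of $\cB$. Hence
\begin{equation}\label{eq:dv}
d_v\ge r-e+z .
\end{equation}

Under (i), consider the affine function
\[
f(x)=xa+\sum_{z<m}\bigl((r-x+z)\beta_0-a\bigr).
\]
The left side of \eqref{eq:cut} is at least $f(e)$. By \eqref{eq:slack} and (i), $f(0)\ge m(b-r\gamma)\ge\delta$. Also
\[
f(r-1)=(r-1)a+\sum_{i=1}^m(i\beta_0-a)\ge\Gamma\ge\delta,
\]
because the terms with $i\ge r$ are nonnegative. So $f(e)\ge\delta$.

Under (ii), note that $\pi_v$ and the pads of messages to $v$ affect no node older than $v$. For $v\in\cK\setminus\cB$, the free pad $\pi_v$ has rank $b$ on $Y_v$. For $v\in\cK\cap\cB$, the free pads of messages to $v$ have rank at least $\min\{d_v,r\}\gamma$ on $Y_v$. By block triangularity, $\delta\le\gamma w$, where $w=\sum_{v\in\cB}(r-d_v)^+$. Since $a=r\beta_0$, the left side of \eqref{eq:cut} is at least $ea-\beta_0w$. By \eqref{eq:dv}, $w\le e(e+1)/2\le er/2$. Hence $(\beta_0+\gamma)w\le e\alpha/2\le ea$, and \eqref{eq:cut} follows.

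\smallskip
\emph{Step 2: generic recovery.} We show that the square matrix taking $F$ to $(X_v,Y_v)_{v\in\cK}$ has a nonzero determinant. It suffices to prove this when the collector reads, in place of each $X_v$, some $a$ linear combinations of it.

Form a network with a source and vertices $v_{\rm in},v_{\rm out}$ for each node $v$. It has an edge $v_{\rm in}\to v_{\rm out}$ of capacity $a$, and an edge $u_{\rm out}\to v_{\rm in}$ of capacity $\beta_0$ for each helper $u$ of $v$. The source is joined to $v_{\rm in}$ with infinite capacity for each initial $v$. Attach sinks of unit capacity, called \emph{ports}, as follows:
\begin{itemize}
\item one at $v_{\rm in}$ for each coordinate of $\pi_v$;
\item one at $u_{\rm out}$ for each coordinate of each $\pi_{uv}$;
\item for $v\in\cK$, one at $v_{\rm out}$ for each of the $a$ combinations read by the collector.
\end{itemize}

There are two matroids on the ports. A unit signal at a port changes the $k\alpha$ symbols seen by the collector by a certain vector. The first matroid, with rank function $\rho_1$, is the linear matroid of these vectors modulo the $P$-dimensional image of $F_2$. The quotient has dimension $ka+D$. In the second matroid, a gammoid with rank function $\rho_2$, a set is independent if some flow saturates all its ports.

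Suppose there is a common independent set of size $ka+D$. Take an integral flow saturating it, and use $0/1$ carrier coefficients to route one coordinate of $F_1$ to each of its ports and zero to all other ports. The resulting matrix is nonsingular, as required.

By Edmonds' matroid intersection theorem \cite{Sch}, the largest common independent set has size $\min_\Pi[\rho_1(\Pi^c)+\rho_2(\Pi)]$, where $\Pi$ ranges over sets of ports. By max-flow min-cut, $\rho_2(\Pi)$ is the minimum, over vertex sets $V$ containing the source, of the capacity $c(V)$ of the network edges leaving $V$ plus the number of ports of $\Pi$ attached to $V$. It therefore suffices to show that
\begin{equation}\label{eq:edmonds}
c(V)+\rho_1(\text{ports attached to }V)\ge ka+D
\end{equation}
whenever $c(V)$ is finite. Put
\[
\cB=\{v:v_{\rm in}\notin V\},\quad \cA=\cK\cup\cB\cup\{v:v_{\rm out}\notin V\}.
\]
This is a cut. Each $v\in\cB$ contributes at least $d_v\beta_0$ to $c(V)$. Each $v\in\cA\setminus\cB$ either contributes $a$ to $c(V)$, or lies in $\cK$ and has its $a$ collector ports attached to $V$. The ports of all free pads are attached to $V$, and they have rank $kb-\delta-P=D-\delta$. Collector ports affect separate coordinates, so their ranks add to this. The left side of \eqref{eq:edmonds} is thus at least
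\[
a|\cA\setminus\cB|+\sum_{v\in\cB}d_v\beta_0+D-\delta ,
\]
which is at least $ka+D$ by \eqref{eq:cut}.

\smallskip
\emph{Step 3: one field for all time.} Let $\Sigma$ be the $n\alpha\times k\alpha$ matrix that expresses the active contents in terms of $F$. A \emph{continuation} is a finite sequence of further repairs followed by a choice of $k$ positions. It produces a matrix $R(\xi)\Sigma$, where $R(\xi)$ has entries in $\FF_0[\xi]$ and $\xi$ lists the future indeterminates. Call $\Sigma$ \emph{good} if $\det(R(\xi)\Sigma)$ is a nonzero polynomial for every continuation.

By the Cauchy--Binet formula, each coefficient of this polynomial is an $\FF_0$-linear combination of the maximal minors of $\Sigma$. The set $\mathcal L$ of all such formal combinations is finite. At initialization, and at each repair, the members of $\mathcal L$ evaluated on the new state are polynomials in the indeterminates of that step. Their degrees are bounded independently of time. So over a sufficiently large fixed extension $\FF_q$ of $\FF_0$, we can always assign values at which none of the nonzero ones vanishes.

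By Step~2, this assignment makes the initial state good. Suppose the state before a repair is good, and take any continuation of the new state. Applying goodness to the repair followed by this continuation shows that some coefficient of its determinant is a nonzero polynomial in the indeterminates of the repair. That coefficient remains nonzero after the assignment. So the new state is good. Continuations without repairs now show that any $k$ active nodes determine $F$ at all times.

\smallskip
\emph{Step 4: secrecy.} Setting $F_1=0$ turns the lift into the payload. Every view of Eve is therefore $EF$ for a matrix $E$ over $\FF_q$ of rank at most $\mu=ka+D+\lambda$. We use the following result of Silva and Kschischang \cite{SK}. If $F$ is uniform on $(\FF_{q^M})^M$ and $\mu\le M$, there is a linear function $U$ of $F$, uniform on $(\FF_{q^M})^{M-\mu}$, that is independent of $EF$ for every matrix $E$ over $\FF_q$ of rank at most $\mu$. Run the scheme on symbols of $\FF_{q^M}$ with $M=k\alpha$. Then $M-\mu=P-\lambda$.
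\end{IEEEproof}

\subsection{Lower Bounds}
We apply Lemma~\ref{lem:lift} to three payloads. Rational parameters are scaled to integers throughout.

\begin{IEEEproof}[Lower bound in Theorem~\ref{thm:main}]
The set $\cP$ is convex with nonempty interior, and $\sigma>0$ by \eqref{eq:points}. It is therefore enough to treat points of $\cP$ with $b/\alpha$ and $\gamma/\alpha$ rational and $b\ge\ell\gamma$. Let all $T_{uv}$ and $N_{uv}$ be generic. Let each initial node store a generic function of $d\gamma$ generic combinations of $F_2$. Take $P=\sum_{i=r}^d\min\{b,i\gamma\}$, so that $D\le\Delta\le\Gamma$.

Consider the information flow graph \cite{DGWWR} of this payload. Its edges have capacity $b$ inside a node, $\gamma$ for a message, and $d\gamma$ from the source to an initial node. In any edge cut separating the source from $\cK$, let $v_1,\dots,v_k$ be the $k$ oldest nodes whose output vertices lie on the side of $\cK$. The edges entering the two vertices of $v_i$ contribute at least $\min\{b,(d-i+1)\gamma\}$. These terms sum to $P$. Routing along a maximum flow shows that $\cK$ has rank $P$.

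A free pad $\pi_v$ acts as an edge of capacity $b$ from the source into $v$. All initial nodes have free pads, so in bounding $\delta$ we may use the pads as the only inputs. Then $v_i$ contributes at least $b$ unless $v_i\in\cB$. Hence
\begin{equation}\label{eq:delta}
\delta(\cA,\cB)\le\sum_{i:\,v_i\in\cB}\bigl(b-(d-i+1)\gamma\bigr)^+
\end{equation}
for the nodes $v_i$ of a minimum edge cut. The numbers $d-i+1$ are distinct and at least $r$, so (i) holds.

A standard Eve has $\lambda\le\ell d\gamma$. Using $D\le\Gamma\le(r-1)a$ and $\ell\gamma\le b$, we obtain
\begin{align*}
P-\lambda&\ge k(b-\ell\gamma)-D-(r-1)\ell\gamma\\
&\ge k(b-\ell\gamma)-(r-1)\alpha .
\end{align*}
Taking the supremum over $(b,\gamma)$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Lower bounds in Theorem~\ref{thm:exact} and in \eqref{eq:poly}]
For $\ell\le2$ we use \cite{RK}, whose exact-repair MSR codes attain \eqref{eq:exact} against a persistent Eve for all $k<d<n$.

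For general $\ell$, let $\gamma=\gamma^*$ and $b=d\gamma$. Equation \eqref{eq:gstar} shows that $\gamma/\alpha$ is a positive rational and that $b<\alpha$. As payload take a linear exact-repair MBR code. For all $(n,k,d)$, such a code exists with node size $d\gamma$, message size $\gamma$ and $P=\gamma\sum_{i=r}^di$ \cite{RSK}. Its redundancy is $D=\binom k2\gamma=\Gamma$.

Among any $k$ positions taken in order, the $i$th adds rank at most $(d-i+1)\gamma$, since it can be repaired with the previous ones among its helpers. These bounds sum to $P$, so all are equalities. Now let $v_1,\dots,v_k$ be the nodes of $\cK$ from oldest to youngest. By varying $F_2$, we can vary $Y_{v_i}$ in $(d-i+1)\gamma$ dimensions without changing $Y_{v_1},\dots,Y_{v_{i-1}}$. If $v_i\notin\cB$, its pad does so in all $b$ dimensions. Thus \eqref{eq:delta} holds for these nodes, and (i) follows.

A download consists of $d\gamma$ symbols and determines the $d\gamma$ independent symbols stored at its position. It is therefore equivalent to them. So even a persistent Eve learns only the payload contents of $\ell$ positions, and
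\[
C_p\ge\frac{\gamma^*}{\alpha}\sum_{i=r}^{d-\ell}i=\frac{\gamma^*(k-\ell)(d-\ell+r)}{2\alpha}.
\]
For $\ell=k-1$ this is $r\gamma^*/\alpha$. For $r=2$, the value $\gamma=\beta/(\binom k2+1)$ satisfies $k\gamma\le\beta$. Hence $\Gamma(d\gamma,\gamma)=\beta-\gamma$, and this value solves \eqref{eq:gstar}. Finally, $\Delta(d\gamma,\gamma)=\binom k2\gamma$, so \eqref{eq:points} with $L=d$ gives $\gamma^*\ge(r-1)\alpha/d^2$. This proves \eqref{eq:poly}.
\end{IEEEproof}

\begin{IEEEproof}[Remaining lower bounds in Theorem~\ref{thm:order}]
If $\ell+r\ge d/8$, then \eqref{eq:poly} and $r-1\ge r/2$ give $C_s\ge C_p\ge\Psi/32$. Assume from now on that $\ell+r<d/8$. We use $\Psi\le rd/(\ell+r)$.

Taking $L=2(\ell+r)$ in \eqref{eq:points} gives $\sigma\ge(r-1)/(4(\ell+r))$. Since $k>7d/8$, Theorem~\ref{thm:main} yields
\[
C_s\ge\frac{r-1}{\ell+r}\left(\frac{7d}{32}-\frac d8\right)\ge\frac{\Psi}{32}.
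\]

It remains to bound $C_p$ when $n=d+1=k+r$. Let $g=\lceil2\ell/r\rceil+1$, so that $g\ge2$ and $2\ell\le rg\le2(\ell+r)<d/4$. Split the positions into $g$ groups whose sizes differ by at most one. Every size $n'$ exceeds $r$ and satisfies $n'-1\le n/g$. Put
\[
b=\frac{(r-1)\alpha}{2rg-r-1}\le\frac\alpha2,\qquad\gamma=\frac br .
\]
On each group, store separate data using a linear exact-repair $(n',n'-r,n'-1)$ MSR code with node size $b$. Such codes exist for all $n'>r$ over large enough fields \cite{YB}, and direct sums give a common node size. For a helper outside the group of $v$, set $T_{uv}=0$ and let $N_{uv}$ be generic.

Any $k$ positions miss at most $r$ from each group, so they recover all $P=(n-rg)b$ symbols. Moreover,
\[
D=r(g-1)b=(r-1)a/2=\Gamma .
\]
To check (ii), take any $r$ helpers in the group of $v$, and restrict to codewords that vanish on its other $n'-r-1$ helpers. By the MDS property, $Y_v$ still takes every value. So the blocks $N_{uv}$ of these $r$ helpers form a nonsingular matrix. It remains nonsingular when some of the blocks are replaced by generic ones, which covers every set of $r$ helpers.

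The payload download of a position is the same in all its repairs, and has rank at most $(n/g)\gamma$. A persistent Eve thus has $\lambda\le\ell nb/(rg)\le nb/2$. Since $b\ge r\alpha/(8(\ell+r))$,
\[
P-\lambda\ge b\left(\frac n2-rg\right)\ge\frac{bd}4\ge\frac{\Psi\alpha}{32},
\]
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:limit}]
The limit follows from Theorem~\ref{thm:main}. The lower bound in \eqref{eq:sigma} is \eqref{eq:points} with $L=2\ell$. For the upper bound, every point of $\cP$ satisfies
\[
(2\ell-2r+1)(b-\ell\gamma)=\sum_{i=r}^{2\ell-r}(b-i\gamma)\le\Gamma\le\frac{(r-1)\alpha}2 .
\]

Let $\ell\ge3$, $\gamma=(1-1/r)^\ell\beta$ and $b=(r+\ell)\gamma$. The strictly convex sequence $(1-1/r)^j\alpha$ meets the line $\alpha-j\beta$ at $j=0,1$ and the line $b-j\gamma$ at $j=\ell,\ell+1$. So $b<\alpha$, and the maximum of the two lines is at most the sequence, with strict inequality at $j=2$. The sequence satisfies \eqref{eq:budget} with equality. Applying Lemma~\ref{lem:lines} to the maximum of the lines, with $m=\ell$, therefore gives $\Delta<\Gamma$. Scaling $(b,\gamma)$ up slightly keeps it in $\cP$, and hence $\sigma>(1-1/r)^\ell$.

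For $r=2$, write $b=L\gamma$ with real $L\ge2$, and relax $\Delta\le\Gamma$ to $\Delta\le\beta-\gamma$. With $\gamma$ as large as this allows, the objective is a linear-fractional function of $L$ between consecutive integers, and tends to zero as $L\to\infty$. Its maximum is thus at an integer $L$, where $\gamma=\alpha/(L^2-3L+4)$. At such a point $\alpha-b\ge\beta-\gamma$, because $(L-2)(L-3)\ge0$. So the point lies in $\cP$, and the formula follows.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
The exponential loss of secrecy found in \cite{GECP} is not forced by minimum storage and optimal repair bandwidth. For $d>k$, linear MSR codes with functional repair lose only a polynomial factor, against both standard and persistent eavesdroppers. For the standard eavesdropper they are optimal among all MSR codes up to a constant factor, and they attain the optimal secure fraction as $k\to\infty$ with $r$ and $\ell$ fixed.

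We have not found the exact capacity at finite length for $3\le\ell\le k-2$. We also do not know whether $C_p/k$ has the same limit as $C_s/k$, or whether $C_p$ is always of order $\Psi$ when $d<n-1$. Finally, our existence proof uses very large fields, and explicit codes over small fields would be of interest.

\end{document}
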